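# HOW MUCH CAN BE CERTIFIED: A QUANTILE BELLMAN RECURSION FOR OFFLINE REINFORCEMENT LEARNING WITH HISTORY REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A history representation may merge histories whose outcome distributions differ. Given a bound on that difference, the COR-FQI algorithm certifies a policy by charging for the bound at every step. Its certificate can therefore stay far below the policy's return, however many trajectories are logged. We ask how much of this loss is necessary. The answer is a curve $q(u)$, given by a Bellman recursion that averages quantiles over outcomes, mixes distributions over logged actions, and is floored at a robust value. On every instance, no valid learner with $N$ trajectories can reliably certify more than $q(1/(4N))$, whatever policy it returns. At horizon $T$, a polynomial-time learner certifies $q(u)-\varepsilon$ from $\widetilde O(T^2/(u\varepsilon^2))$ trajectories plus a polynomial burn-in, provided one of its candidate representations is sufficient and well covered. It remains valid when none is. For ergodic problems we determine the best certifiable reward rate at every exponential sample size. We also show that remembering a bit with no predictive value can reduce the cost of certification exponentially. The results assume a known logging policy and no deployment shift.

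## 1 INTRODUCTION

An offline learner that compresses histories must allow for what it has discarded. Anonymous (2026) measures this by *conditional variation*: the total variation (TV) distance between the outcome distributions of histories that share a represented state. That paper's algorithm, COR-FQI, adds a supplied variation bound $b$ to the radius of a robust Bellman backup (Iyengar, 2005). The resulting lower confidence bound, or *certificate*, is valid but can be very loose. In its FrozenLake experiment, three million trajectories certify .333 for a policy whose return is .806.

The backup uses only pooled one-step counts. Complete trajectories say more, because they expose an adversary who acts on frequently logged histories. The learner can also choose a policy that avoids the histories where an adversary could hide. This raises a question: **given the variation bound and $N$ trajectories, what is the largest return that any method can certify for any policy?**

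Existing theory addresses neighboring questions. Instance-dependent analyses of pessimism assume Markov states (Yin & Wang, 2021). High-confidence policy improvement is valid without that assumption but has no optimality guarantee (Thomas et al., 2015). Wang (2026) finds the exact asymptotic cost of certifying improvement for one *fixed* target, through an optimization over the full history tree. Here the policy is free, the sample size is finite, and the tree is too large to enumerate. Appendix B gives further comparisons.

**Our approach.** For each level $u\in(0,1]$, one recursion produces a number $q(u)$ and two witnesses. The first is a policy that secures $q(u)$ using a likelihood ratio of at most $1/u$. The second is an environment that obeys the variation bound, changes the law of a logged trajectory by less than $u$, and lets no policy earn more than $q(u)$.

### 1.1 Statement of Contributions

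1. We construct the two witnesses (Theorem 3) and deduce a limit for all valid learners, on every instance and at every sample size (Theorem 4).
2. We give a polynomial-time procedure that selects among finer representations without variation bounds for them (Theorem 5). If one is sufficient, it matches every valid learner to within $\varepsilon$, using $\widetilde O(T^2/\varepsilon^2)$ times as much data plus a burn-in (Corollary 6).
3. For ergodic problems, we find the exact first-order certificate at $N=e^{\kappa T}$ (Theorem 7). With subexponential data, nothing beats the better of COR-FQI and the logging policy to first order.
4. We show that a representation sufficient for prediction and control can be exponentially inefficient for certification (Proposition 8).

## 2 PRELIMINARIES

### 2.1 Histories, environments, and returns

Fix a horizon $T$ and a finite action set, and put $\tau_t=T-t+1$. At each stage there are finitely many admissible histories $h=(o_1,a_1,r_1,\dots,o_t)$, with rewards in $[0,1]$. They form a tree in which every pair $(h,a)$ with $t\le T$ has at least one successor. An environment $M$ assigns to each pair a distribution on its successors. The initial distribution $\mu$ is known.

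Policies may be randomized and history dependent. We write $P_{M,\pi}$ for the trajectory law and $J_M(\pi)$ for the expected total reward. The notation $\nu[\cdot]$ denotes expectation under $\nu$.

### 2.2 History representations

A representation $f$ maps each stage-$t$ history to a state $f_t(h)$. Let $\nu^f_t(h,a)$ be the law in $M$ of the outcome $(R_t,f_{t+1}(H_{t+1}))$ given $(h,a)$. We call $f$ *sufficient* in $M$ if this law depends on $h$ only through $f_t(h)$. An *$f$-policy* uses only the stage and $f_t(h)$. We say $f$ *refines* $e$ if $f_t(h)$ determines $e_t(h)$.

## 3 PROBLEM DESCRIPTION

### 3.1 Conditional variation

One representation $e$, with states $Z_t=e_t(H_t)$, comes with a variation bound.

**Assumption 1.** The set of outcomes $(r,e_{t+1}(h'))$ attained by successors of $(h,a)$ is a known set $\mathcal Y_t(z,a)$ that depends on $h$ only through $z=e_t(h)$. For known numbers $b_t(z,a)\in[0,1]$,
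$$\mathrm{TV}\big(\nu^e_t(h,a),\nu^e_t(\tilde h,a)\big)\le b_t(z,a)\qquad\text{whenever } e_t(h)=e_t(\tilde h)=z .$$

Let $\mathfrak M_b$ be the set of all environments satisfying this inequality. This is the assumption of Anonymous (2026), with attainable supports. To isolate the history term, we take the deployment environment to be the logging environment.

### 3.2 Valid learners

The data are independent trajectories from $P_{M,\beta}$, where the logging policy $\beta$ is known. A history or pair is *reachable* if it has positive probability under $P_{M,\beta}$. A learner returns a policy $\widehat\pi$ and a number $L$. It is *$\delta$-valid* if
$$\mathbb P_M\big(L\le J_M(\widehat\pi)\big)\ge1-\delta\qquad\text{for every }M\in\mathfrak M_b .$$

**The problem.** For each $M\in\mathfrak M_b$ and each sample size, determine how large a valid learner can make $L$. Then approach that value efficiently without knowing $M$.

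## 4 APPROACH: THE CERTIFICATE CURVE

### 4.1 The robust floor

The laws compatible with all reachable histories in a cell form the set
$$\mathcal U_t(z,a)=\big\{\nu\text{ on }\mathcal Y_t(z,a):\ \mathrm{TV}(\nu,\nu^e_t(h,a))\le b_t(z,a)\text{ for all reachable }(h,a)\text{ with }e_t(h)=z\big\}.$$
This compact set contains every conditional law of $M$ in the cell. Define the *floor* by $F_{T+1}=0$ and
$$F_t(z)=\max_a\ \min_{\nu\in\mathcal U_t(z,a)}\nu[R+F_{t+1}(Z')].\tag{1}$$
If $e$ is sufficient, $F$ is the COR-FQI value with no estimation error on reachable cells.

### 4.2 The quantile recursion

A *profile* is a nonincreasing, left-continuous function $\phi:(0,1]\to\mathbb R$ with finitely many values. It is the upper quantile function of a finitely supported distribution. Its *tail* $s_\phi(v)$ is the length of the interval $\{u:\phi(u)\ge v\}$. For profiles $(\phi_a)$ and an action distribution $p$, let
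$$\mathrm{Mix}_p(\phi)(u)=\max\Big\{v:\ \sum_ap(a)\,s_{\phi_a}(v)\ge u\Big\}.$$
This is the profile of the $p$-mixture of the corresponding distributions.

**Definition 1 (Certificate curve).** Set $q_{T+1}=0$ and
$$g_t(h,a;u)=\mathbb E_M\big[R_t+q_{t+1}(H_{t+1};u)\mid h,a\big],\tag{2}$$
$$q_t(h;u)=\max\Big\{F_t(e_t(h)),\ \mathrm{Mix}_{\beta(\cdot\mid h)}\big(g_t(h,\cdot)\big)(u)\Big\}.\tag{3}$$
The *certificate curve* of $M$ is $q(u)=\mathbb E_\mu\,q_1(H_1;u)$.

With a fixed start, deterministic dynamics, and a zero floor, $q(1/N)$ is the upper $1/N$ quantile of the logged return. This is roughly the best return among $N$ episodes. In general, (3) gives credit for the logger's lucky choices, which a policy can repeat. Equation (2) averages out the environment's luck, which it cannot.

### 4.3 Level policies

The *level policy* started at $u_1=u$ acts as follows. At stage $t$ it computes $v_t=q_t(H_t;u_t)$.

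- If $v_t\le F_t(Z_t)$, it sets $\sigma=t$ and is greedy for the floor from then on. This happens by stage $T+1$.
- Otherwise, let $s_a$ be the tail of $g_t(H_t,a;\cdot)$ at $v_t$. The policy draws $A_t=a$ with probability proportional to $\beta(a\mid H_t)s_a$ and sets $u_{t+1}=s_{A_t}$.

For any policy $\pi$ and stopping time $\sigma$, define the stopped weight and payoff
$$W=\prod_{t<\sigma}\frac{\pi(A_t\mid H_t)}{\beta(A_t\mid H_t)},\qquad Y=\sum_{t<\sigma}R_t+F_\sigma(Z_\sigma).\tag{4}$$
On a logged trajectory that takes an action of $\pi$-probability zero before stopping, set $W=WY=0$.

**Lemma 2 (Level policies).** *Let $F_t$ be any functions and $q_t,g_t$ any profiles such that $F_{T+1}=q_{T+1}=0$ and (3) holds with "$\le$". Suppose there are constants $c_t\ge0$ such that, at every reachable pair,*
$$g_t(h,a;\cdot)\le\mathbb E_M[R_t+q_{t+1}(H_{t+1};\cdot)\mid h,a]+c_t .$$
*Then the level policy $\pi$ started at $u$ is well defined up to $\sigma$, and*
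$$W\le1/u,\qquad \mathbb E_{M,\beta}[WY]=\mathbb E_{M,\pi}Y\ge\mathbb E_\mu\,q_1(H_1;u)-\sum_tc_t .$$

### 4.4 The procedure

Let $\mathcal E$ be a finite family of refinements of $e$ such that $\beta$ is an $f$-policy for each $f\in\mathcal E$. No further variation bounds are supplied. Let $G$ count the tuples $(f,t,x,a)$ of candidate, stage, state, and action. Let $k$ bound the number of possible outcomes of a tuple.

The procedure uses two batches of $N$ trajectories. Put
$$\ell_0=\log(2^{k+1}G/\delta),\qquad \ell=\log\big(4|\mathcal E|\log_2(2N)/\delta\big).$$
A tuple with $n$ visits in the first batch has empirical law $\widehat\nu^f_t(x,a)$ and radius $\omega^f_t(x,a)=\min\{1,\sqrt{\ell_0/(2n)}\}$. An unvisited tuple has radius one and any supported center. Writing $[\cdot]_e$ for the image of a law on $e$-outcomes, define
$$\widehat{\mathcal U}_t(z,a)=\bigcap_{f\in\mathcal E}\ \bigcap_{x\text{ refining }z}\Big\{\nu\text{ on }\mathcal Y_t(z,a):\ \mathrm{TV}\big(\nu,[\widehat\nu^f_t(x,a)]_e\big)\le b_t(z,a)+\omega^f_t(x,a)\Big\}.\tag{5}$$
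If the intersection is empty, use all laws on $\mathcal Y_t(z,a)$.

**Algorithm 1: Quantile-Certified Iteration (QCI), with grid size $\Delta>0$**

1. **Floor.** Compute $\widehat F$ from (1) using the sets (5). Give its greedy policy the score $\mathbb E_\mu\widehat F_1(Z_1)$.
2. **Profiles.** For each $f$, run (2)–(3) on $f$-states using $\widehat\nu^f$ and $\widehat F$. Round each value of Mix down to a multiple of $\Delta$. Call the results $\widehat g^f,\widehat q^f$.
3. **Policies.** For each $f$ and each $u=2^{-j}\in[2\ell/N,1]$, form the level policy $\pi^{f,u}$ of $(\widehat F,\widehat q^f,\widehat g^f)$.
4. **Certify.** Score $\pi^{f,u}$ by the second-batch mean of $WY$, with $\widehat F$ in (4), minus $2T\sqrt{\ell/(uN)}$.
5. **Select.** Return the policy with the largest score, and that score as $L$.

If $e\in\mathcal E$, the sets (5) lie inside the COR-FQI balls built from the first batch with the same estimation radii. Hence $L$ is at least the certificate obtained from those balls.

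## 5 THEORETICAL GUARANTEES

### 5.1 The limit on certificates

**Theorem 3 (Two witnesses).** *Fix $M\in\mathfrak M_b$, any logging policy $\beta$, and $u\in(0,1]$.*

*(i) The level policy $\pi$ has $W\le1/u$ and $J_M(\pi)\ge\mathbb E_{M,\beta}[WY]\ge q(u)$.*

*(ii) There is $M'\in\mathfrak M_b$ with $\mathrm{TV}(P_{M,\beta},P_{M',\beta})<u$ and $\max_\pi J_{M'}(\pi)\le q(u)$.*

The adversary in (ii) also carries a level (Appendix A.3). Its level is a martingale under the logger, and it begins to attack when the level exceeds one.

**Theorem 4 (Limit for every valid learner).** *For every $\delta$-valid learner using $N\ge1$ trajectories, every $M\in\mathfrak M_b$, and every $u\in(0,1]$,*
$$\mathbb P_M\big(L>q(u)\big)<\delta+Nu .$$

The learner may use unlimited computation and may be designed for this particular $M$.

### 5.2 Attaining the curve

Let $\bar\nu^f_t(x,a)$ be the logged mixture, that is, the law of the $f$-outcome given $(x,a)$ under $P_{M,\beta}$. The actual error of a candidate is
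$$\eta(f)=\max_{t,\ (h,a)\text{ reachable}}\Big\{\mathrm{TV}\big(\nu^f_t(h,a),\bar\nu^f_t(x,a)\big)+2\omega^f_t(x,a)\Big\},\qquad x=f_t(h).$$
The algorithm neither knows nor estimates this quantity.

**Theorem 5 (Validity and oracle inequality).** *For every $M\in\mathfrak M_b$, with probability at least $1-\delta$, QCI satisfies $L\le J_M(\widehat\pi)$ and, for all $u\in(0,1]$,*
$$L\ \ge\ q(u)-6T\sqrt{\frac{\ell}{uN}}-(k+1)T^2\min_{f\in\mathcal E}\eta(f)-T\Delta.\tag{6}$$
*It needs polynomially many arithmetic operations and polynomial-size linear programs, as a function of $N,G,k,T,1/\Delta$. Besides the selected represented state, its policy needs at most $T/\Delta+2$ memory states.*

**Corollary 6 (Comparison with any valid learner).** *Let $\delta\le1/4$ and $0<\varepsilon\le T$. Suppose some $f\in\mathcal E$ is sufficient in $M$ and each of its reachable tuples has logging probability at least $d$. Suppose some $\delta$-valid learner reports $L\ge v$ in $M$ with probability at least $1/2$ from $N_0\ge1$ trajectories. Then QCI with $\Delta=\varepsilon/(3T)$ reports $L\ge v-\varepsilon$ with probability at least $1-2\delta$ whenever*
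$$N\ \ge\ \frac{1296\,T^2\ell}{\varepsilon^2}\,N_0+\frac{36(k+1)^2T^4\ell_0}{d\,\varepsilon^2}.$$

The quantity $N_0$ can be exponential in $T$. Its multiplier involves neither the number of states nor their coverage.

### 5.3 Long horizons

**Assumption 2.** As $T$ varies, $e$ is sufficient, with a fixed finite state set and stage-independent outcome kernel $K$, supports, and bounds $b$. The logger $\beta(a\mid z)>0$ is stationary, and every $(t,z,a)$ has logging probability at least a fixed $d>0$. There are a state $z_0$ and $c>0$ with $K(Z'=z_0\mid z,a)\ge b(z,a)+c$ for all $z,a$.

For a stationary $e$-policy $\pi$, let $\bar r(\pi)$ and $D(\pi)$ be the long-run averages of the reward and of $\mathrm{KL}(\pi(\cdot\mid Z_t)\Vert\beta(\cdot\mid Z_t))$. Let $\gamma_F=\lim_TF_1(z)/T$ be the reward rate certified by COR-FQI. Define
$$\gamma(\theta)=\max_\pi\{\bar r(\pi)-\theta D(\pi)\},\qquad \Gamma(\kappa)=\inf_{\theta>0}\big\{\theta\kappa+\max\{\gamma(\theta),\gamma_F\}\big\}.$$

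**Theorem 7 (The certifiable reward rate).** *Under Assumption 2, fix $\delta$ and let $(\log N)/T\to\kappa\in[0,\infty)$.*

*(i) Every $\delta$-valid learner has $L\le T\Gamma(\kappa)+o(T)$ with probability at least $1-2\delta$.*

*(ii) If $\kappa>0$, QCI with $\mathcal E=\{e\}$ and $\Delta=1/T$ has $L\ge T\Gamma(\kappa)-o(T)$ with probability at least $1-2\delta$.*

*(iii) $\Gamma(0)=\max\{\bar r(\beta),\gamma_F\}$. If $\bar r(\beta)<\gamma_F<\max_\pi\bar r(\pi)$, then $\Gamma(\kappa)=\gamma_F+\theta_*\kappa$ on an interval $[0,\kappa_*]$ with $\kappa_*>0$, where $\gamma(\theta_*)=\gamma_F$.*

Part (iii) justifies COR-FQI's repeated charge in this setting. Once its certificate exceeds the logger's return, any fixed improvement in the certified rate requires exponentially many trajectories.

### 5.4 What a certified policy must remember

**Proposition 8 (Sufficiency does not suffice for certification).** *For every $b\in(0,1]$ and integer $m\ge1$, there is an instance with $T=5m+1$, two actions, uniform logging, constant variation bound $b$, and at most three represented states per stage, such that:*

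*(i) $e$ is sufficient, and QCI certifies $11m/4-1$ with probability at least $1-2\delta$ from $\mathrm{poly}(m,\log(1/\delta))$ trajectories;*

*(ii) every $\delta$-valid learner that returns $e$-policies satisfies*
$$\mathbb P_M\Big(L>\frac{5m}{2}+\frac1{2b}\Big)\le\delta+Ne^{-m/2}.$$

The missing information is one bit. It predicts nothing about the future, but it tells the policy whether its own past actions would be rare in the log.

## 6 A WORKED EXAMPLE

Take one represented state and two uniformly logged actions with Bernoulli rewards of means .8 and .2. Let $b=.1$. The logger earns .5 per step, COR-FQI certifies $\gamma_F=.7$, and the optimum is .8. Here
$$\gamma(\theta)=\theta\log\tfrac12\big(e^{.8/\theta}+e^{.2/\theta}\big).$$
With $y=e^{.1/\theta}>1$, the equation $\gamma(\theta)=.7$ becomes $y+y^{-5}=2$. This gives $y\approx1.966$, $\theta_*\approx.148$, and $\kappa_*=-\gamma'(\theta_*)\approx.61$.

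Thus, for $N=e^{\kappa T}$ with $0<\kappa\le\kappa_*$, the best certificate is
$$.7\,T+\theta_*\log N+o(T).$$
On this scale, doubling the dataset adds about .10 to the certified *total* return. The rate .8 is certifiable exactly when $\kappa\ge\log2$.

## 7 CONCLUSION

The certificate curve describes how logged trajectories reduce the loss caused by a variation bound. It limits every valid learner and also constructs policies that nearly meet the limit.

Three gaps remain. The sample bounds differ by a factor $\widetilde O(T^2/\varepsilon^2)$ and a burn-in, and we do not claim that either is optimal. The limit concerns a bound supplied for one representation, so bounds at several resolutions could permit larger certificates. Finally, we have no matching procedure for unknown loggers or deployment shift.

## A APPENDIX

### A.1 Conventions used in the proofs

TV is convex and does not increase under maps. Also $|\nu[\varphi]-\nu'[\varphi]|\le(\max\varphi-\min\varphi)\,\mathrm{TV}(\nu,\nu')$. All stage-$t$ floors and profiles in (1)–(3) and Algorithm 1 take values in $[0,\tau_t]$, and $\sum_t\tau_t\le T^2$.

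For a profile, $\phi(u)\ge v$ if and only if $u\le s_\phi(v)$. Likewise,
$$\mathrm{Mix}_p(\phi)(u)\ge v\iff\sum_ap(a)s_{\phi_a}(v)\ge u.\tag{A.1}$$
Hence Mix is monotone, commutes with adding a constant, and ignores actions with $p(a)=0$. Averages, maxima with constants, and downward rounding all preserve profiles.

We use the history-wise comparison of Anonymous (2026, Theorem 5) in the following form.

**Floor property.** If the sets used in (1) contain all conditional laws of an environment, then the greedy policy earns at least the floor from every history in that environment.

This follows by backward induction, since the true conditional law is feasible in each minimum.

### A.2 Proof of Lemma 2

*Proof.* If $t<\sigma$, then $v_t>F_t(Z_t)$, so $v_t\le\mathrm{Mix}_\beta(g_t)(u_t)$. By (A.1), $S=\sum_a\beta(a\mid H_t)s_a\ge u_t>0$. The action distribution is therefore well defined. For any action it can draw, $u_{t+1}\in(0,1]$ and
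$$\frac{\pi(A_t\mid H_t)}{\beta(A_t\mid H_t)}=\frac{u_{t+1}}S\le\frac{u_{t+1}}{u_t},\qquad g_t(H_t,A_t;u_{t+1})\ge v_t .$$
The ratios telescope to $W\le u_\sigma/u\le1/u$.

Before $\sigma$, the policy uses only actions with $\beta>0$. Its pairs are thus almost surely reachable, and change of measure gives $\mathbb E_{M,\beta}[WY]=\mathbb E_{M,\pi}Y$.

The level $u_{t+1}$ is determined by $(H_t,A_t)$. On $\{t<\sigma\}$ we therefore have
$$\mathbb E_M[R_t+v_{t+1}\mid H_t,A_t]\ge g_t(H_t,A_t;u_{t+1})-c_t\ge v_t-c_t .$$
Sum over $t<\sigma$, take expectations, and use $v_\sigma\le F_\sigma(Z_\sigma)$. □

### A.3 Proof of Theorem 3

*Proof.* Part (i) follows from Lemma 2 with $c_t=0$ and the floor property. We prove (ii).

**Levels and cuts.** Give every initial history level $u$. Suppose a history $h$ at stage $t\le T$ has level $w\in(0,1]$. Put $v=q_t(h;w)$, and let $s^+_a$ be the length of $\{u':g_t(h,a;u')>v\}$. These lengths are the tails at a number slightly above $v$. Since $v\ge\mathrm{Mix}_\beta(g_t)(w)$, (A.1) gives
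$$\zeta:=w-\sum_a\beta(a\mid h)s_a^+>0 .$$
Put $w_a=s_a^++\zeta$. Then
$$\sum_a\beta(a\mid h)w_a=w,\qquad g_t(h,a;w_a)\le v\quad\text{if }w_a\le1.\tag{A.2}$$
*Cut* the pair $(h,a)$ if $w_a>1$ or if it is unreachable. Otherwise give all its successors level $w_a$.

**The environment.** Fix one minimizer $\nu^\dagger_t(z,a)$ in (1) for each $(t,z,a)$. At cut pairs and all pairs descending from them, let $M'$ have represented outcome law $\nu^\dagger_t(z,a)$. This is possible because every outcome in $\mathcal Y_t(z,a)$ is attained by a successor. Elsewhere let $M'=M$.

Within a cell, each conditional law of $M'$ is either $\nu^\dagger_t(z,a)$ or a law of $M$ at a reachable pair. Any two of these are within $b_t(z,a)$. Hence $M'\in\mathfrak M_b$, and all its conditional laws lie in the sets $\mathcal U_t$ of $M$.

**Value induction.** Below a cut, the optimal value of $M'$ equals $F$, by (1). We claim that it is at most $v=q_t(h;w)$ at a history of level $w$. This holds at stage $T+1$. At stage $t$, a cut action has optimal value
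$$\nu_t^\dagger(z,a)[R+F_{t+1}]\le F_t(z)\le v .$$
An uncut action has optimal value at most $g_t(h,a;w_a)\le v$, by induction and (A.2). Averaging over $\mu$ gives $\max_\pi J_{M'}(\pi)\le q(u)$.

**Probability induction.** We claim that, from a reachable history of level $w$, the logger meets a cut with probability less than $w$. At stage $T+1$ this probability is zero. At stage $t$, condition on an action $a$ with $\beta(a\mid h)>0$. If $(h,a)$ is cut, the probability is $1<w_a$. Otherwise it is less than $w_a$ by induction. Averaging with (A.2) proves the claim.

Trajectories without a cut have the same probability in $M$ and $M'$. Therefore $\mathrm{TV}(P_{M,\beta},P_{M',\beta})<u$. □

### A.4 Proof of Theorem 4

*Proof.* In the environment $M'$ of Theorem 3, $L>q(u)$ implies $L>J_{M'}(\widehat\pi)$. This event has probability at most $\delta$ by validity. The laws of the dataset under $M$ and $M'$ are at TV distance less than $Nu$. □

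### A.5 Stability of the compatible sets

**Lemma A.1.** *Let $\mathcal P$ be a nonempty finite set of laws on a common set of at most $k$ points, with TV diameter at most $b$. Let $\eta>0$, and let $\nu$ be within $b+\eta$ of every member of $\mathcal P$. Then some law $\nu'$ is within $b$ of every member and satisfies $\mathrm{TV}(\nu,\nu')\le k\eta$.*

*Proof.* We first obtain a center, as in Bohnenblust (1938). For $p\in\mathcal P$, let
$$B_p=\{p'\in\operatorname{conv}\mathcal P:\ \mathrm{TV}(p',p)\le(1-1/k)b\}.$$
Any $k$ of these convex sets contain the average of their $k$ indexing laws. They lie in an affine space of dimension at most $k-1$, so Helly's theorem gives a common point $p_0$.

Put $\lambda=\eta/(\eta+b/k)$ and $\nu'=(1-\lambda)\nu+\lambda p_0$. For $p\in\mathcal P$,
$$\mathrm{TV}(\nu',p)\le(1-\lambda)(b+\eta)+\lambda(b-b/k)=b .$$
Since $p_0\in\operatorname{conv}\mathcal P$, we also have $\mathrm{TV}(\nu,\nu')\le\lambda(b+\eta)\le k\eta$. □

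### A.6 Proof of Theorem 5

*Proof.* **First batch.** Each trajectory visits a tuple at most once. Given which trajectories visit it, their outcomes are independent with law $\bar\nu^f_t(x,a)$. Hoeffding's inequality and a union bound over subsets of outcomes give
$$\mathbb P\big(\mathrm{TV}(\widehat\nu^f_t,\bar\nu^f_t)>\omega^f_t\big)\le2^ke^{-\ell_0}=\delta/(2G).$$
Condition on a first batch for which no tuple fails. Such batches have probability at least $1-\delta/2$.

For a visited tuple, $[\bar\nu^f_t(x,a)]_e$ is a mixture of reachable conditional laws in one $e$-cell. Convexity and the triangle inequality give $\mathcal U_t\subseteq\widehat{\mathcal U}_t$. The floor property thus applies to $\widehat F$. The score in step 1 is valid, and
$$y^{f,u}:=\mathbb E_{M,\pi^{f,u}}Y\le J_M(\pi^{f,u}).\tag{A.3}$$

**Floor error.** Fix $f$ and write $\eta=\eta(f)$. At every reachable pair, with $x=f_t(h)$,
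$$\mathrm{TV}\big(\nu^f_t(h,a),\widehat\nu^f_t(x,a)\big)\le\eta-\omega^f_t(x,a).\tag{A.4}$$
Every $\nu\in\widehat{\mathcal U}_t(z,a)$ is therefore within $b_t(z,a)+\eta$ of each reachable conditional law in the cell. By Lemma A.1, it is within $k\eta$ of $\mathcal U_t(z,a)$. If the cell has no reachable pair, $\mathcal U_t(z,a)$ contains all supported laws and the same conclusion holds. Backward induction gives
$$F_t-\widehat F_t\le k\eta\sum_{s\ge t}\tau_s.\tag{A.5}$$

**Profile error.** Let $E_t=\sum_{s=t}^T(k\eta\tau_s+\Delta)$. We claim that $q_t(h;\cdot)\le\widehat q^f_t(f_t(h);\cdot)+E_t$ at reachable histories. This holds at stage $T+1$. If it holds at stage $t+1$, then (A.4) gives
$$g_t\le\widehat g^f_t+\eta\tau_t+E_{t+1}$$
at reachable pairs. Mix preserves this inequality, and rounding costs at most $\Delta$. The floor term is covered by (A.5). This proves the claim.

By (A.4), the fitted profiles also satisfy the hypotheses of Lemma 2 with $c_t=\eta\tau_t$. Consequently $W\le1/u$ and
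$$y^{f,u}\ge q(u)-(k+1)T^2\eta(f)-T\Delta.\tag{A.6}$$

**Second batch.** Under the logger, $WY\in[0,T/u]$ has mean $y^{f,u}\le T$ and second moment at most $T^2/u$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$ its sample mean differs from $y^{f,u}$ by at most
$$T\sqrt{\frac{2\ell}{uN}}+\frac{2T\ell}{3uN}\le2T\sqrt{\frac\ell{uN}},$$
where we used $\ell/(uN)\le1/2$. There are at most $|\mathcal E|\log_2(2N)$ pairs $(f,u)$, so these bounds hold together with probability at least $1-\delta/2$. Each score then lies in $[\,y^{f,u}-4T\sqrt{\ell/(uN)},\ y^{f,u}\,]$. Together with (A.3), this proves validity.

For arbitrary $u$, choose a power of two $u'\in(u/2,u]$, so that $q(u')\ge q(u)$. If $u'\ge2\ell/N$, then (6) follows from (A.6) and $4\sqrt2\le6$. Otherwise the right side of (6) is negative, while $L\ge0$.

**Computation and memory.** Each minimum over a set (5) is a linear program. Each $\widehat q^f_t(x;\cdot)$ has at most $T/\Delta+2$ values, so each $\widehat g^f_t(x,a;\cdot)$ has at most $k(T/\Delta+2)$. Mix is computed by sorting these values.

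Before $\sigma$, the value $v_t$ is a multiple of $\Delta$ in $[0,T]$. The action law depends only on $(t,x_t,v_t)$, and $v_{t+1}$ is a function of $(t,x_t,v_t,A_t,x_{t+1})$. One further memory state records that the policy has stopped. □

### A.7 Proof of Corollary 6

*Proof.* Take $u=1/(4N_0)$. By Theorem 4, the rival learner exceeds $q(u)$ with probability less than $1/2$. Hence $v\le q(u)$.

The hypothesis gives $Nd\ge8\log(G/\delta)$. By the multiplicative Chernoff bound, with probability at least $1-\delta$ every reachable tuple of $f$ has at least $Nd/2$ visits. Sufficiency then gives
$$\eta(f)\le2\sqrt{\ell_0/(Nd)}.\tag{A.7}$$
Each of the three error terms in (6) is now at most $\varepsilon/3$. □

### A.8 Proof of Theorem 7

*Proof.* **Gains.** The sets $\mathcal U_t$ are TV balls about $K$, and each of their members gives $z_0$ mass at least $c$. Consider the robust operator in (1), the evaluation operator of $\beta$, and the soft operator
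$$(\mathcal S_\theta\psi)(z)=\theta\log\sum_a\beta(a\mid z)e^{K_{z,a}[R+\psi]/\theta}=\max_p\Big\{\sum_ap(a)K_{z,a}[R+\psi]-\theta\,\mathrm{KL}(p\Vert\beta(\cdot\mid z))\Big\}.$$
For each such operator $\mathcal T$, the map $\psi\mapsto\mathcal T\psi-c\,\psi(z_0)$ is a $(1-c)$-contraction in the uniform norm. Its fixed point satisfies $\mathcal T\psi=\psi+\text{constant}$.

For the robust operator, iterating shows that $\gamma_F$ exists and that $|F_t-\tau_t\gamma_F|\le C$, with $C$ independent of $t$ and $T$. For the evaluation operator, the constant is $\bar r(\beta)$. For the soft operator, average the displayed formula against the stationary distribution of any $\pi$. The constant is then at least $\bar r(\pi)-\theta D(\pi)$, with equality for the maximizing policy. It therefore equals $\gamma(\theta)$.

**Upper bound on the curve.** Fix $\theta>0$ and put $\bar\gamma=\max\{\gamma(\theta),\gamma_F\}$. Add a constant to the soft fixed point so that $\psi\ge C$. Here $q_t$ depends on $h$ only through $z$, and we claim that
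$$q_t(z;u)\le\tau_t\bar\gamma+\psi(z)+\theta\log(1/u).\tag{A.8}$$
This holds at stage $T+1$. Assume it at stage $t+1$, and put $y_a=\tau_{t+1}\bar\gamma+K_{z,a}[R+\psi]$. Then $g_t(z,a;u)\le y_a+\theta\log(1/u)$, so the tail of $g_t(z,a;\cdot)$ at $v$ is at most $e^{(y_a-v)/\theta}$. By (A.1),
$$\mathrm{Mix}_\beta(g_t)(u)\le\tau_{t+1}\bar\gamma+(\mathcal S_\theta\psi)(z)+\theta\log(1/u).$$
This expression and the floor are both at most the right side of (A.8), which proves the claim. Taking $u=\delta/N$ in Theorem 4, letting $T\to\infty$, and then optimizing $\theta$ proves (i).

**A bound for arbitrary stopped policies.** For any policy $\pi$, stopping time $\sigma$, and $\lambda>0$, we claim that
$$\mathbb E_{M,\pi}Y\le q(u)+T\big(\lambda u+P_{M,\pi}(W>\lambda)\big).\tag{A.9}$$
Take $M'$ from Appendix A.3, and let $B$ be the event of meeting a cut before $\sigma$. Stopped trajectories outside $B$ have equal probabilities in $M$ and $M'$. Hence
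$$\mathbb E_{M,\pi}Y\le\mathbb E_{M',\pi}Y+T\,P_{M,\pi}(B).$$
The floor property holds in $M'$, so $\mathbb E_{M',\pi}Y\le\max_{\pi'}J_{M'}(\pi')\le q(u)$. Finally, $P_{M,\pi}(B)\le P_{M,\pi}(W>\lambda)+\lambda P_{M,\beta}(B)$ and $P_{M,\beta}(B)<u$. This proves (A.9).

**Lower bound on the curve.** Let $\mathcal K$ be the convex hull of $(0,\gamma_F)$ and all points $(D(\pi),\bar r(\pi))$. Define
$$\widetilde\Gamma(\kappa)=\sup\{r:(x,r)\in\mathcal K,\ x\le\kappa\}.$$
This function is bounded, concave, and nondecreasing. At $\kappa>0$ it is continuous and has a supergradient $\theta_0\ge0$. For $\theta>\theta_0$ and $(x,r)\in\mathcal K$, it follows that $r-\theta x\le\widetilde\Gamma(\kappa)-\theta_0\kappa$. Letting $\theta\downarrow\theta_0$ shows that $\Gamma(\kappa)\le\widetilde\Gamma(\kappa)$.

Suppose $\log(1/u_T)/T\to\kappa>0$, and take $(x,r)\in\mathcal K$ with $x<\kappa$. Write this point as a finite convex combination, with weights $\alpha_i$ on stationary policies $\pi_i$ and the remaining weight on $(0,\gamma_F)$. Run each $\pi_i$ for $\lfloor\alpha_iT\rfloor$ steps, then stop.

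Each chain enters $z_0$ with probability at least $c$ per step. The law of large numbers for finite Markov chains therefore gives $\mathbb EY/T\to r$ and $(\log W)/T\to x$ in probability. Apply (A.9) with $\lambda=e^{T(x+\kappa)/2}$ to obtain $\liminf q(u_T)/T\ge r$. By continuity of $\widetilde\Gamma$,
$$\liminf_Tq(u_T)/T\ge\Gamma(\kappa).$$
Now use (6) with $u_T=T^2\ell/N$. Its first error term equals 6, its second tends to zero by (A.7), and its third equals 1. This proves (ii).

**Small $\kappa$.** Clearly $\gamma(\theta)\ge\bar r(\beta)$. If $\psi_\beta$ is the fixed point for the evaluation operator, Hoeffding's lemma gives
$$\mathcal S_\theta\psi_\beta\le\psi_\beta+\bar r(\beta)+O(1/\theta).$$
Averaging as above yields $\gamma(\theta)\le\bar r(\beta)+O(1/\theta)$. This proves the formula for $\Gamma(0)$.

The function $\gamma$ is convex and nonincreasing, with limits $\max_\pi\bar r(\pi)$ at zero and $\bar r(\beta)$ at infinity. Under the strict inequalities in (iii), it crosses $\gamma_F$ at a point $\theta_*$ where it has a negative subgradient $-\kappa_*$. Let $\kappa\le\kappa_*$. For $\theta\ge\theta_*$, the objective defining $\Gamma(\kappa)$ is at least $\gamma_F+\theta_*\kappa$. For $\theta<\theta_*$, it is at least
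$$\theta\kappa+\gamma_F+\kappa_*(\theta_*-\theta)\ge\gamma_F+\theta_*\kappa .$$
Equality holds at $\theta_*$. □

### A.9 Proof of Proposition 8

*Proof.* **Construction.** The representation is the current observation.

- For the first $4m$ stages, the observation is a fair bit drawn at the start. If the bit is 1, action $a\in\{0,1\}$ pays $a$. If it is 0, both actions pay zero.
- Stage $4m+1$ has a single state and no reward. One action enters a safe corridor and the other enters a risky corridor.
- Each corridor lasts $m$ stages, during which actions have no effect. The safe corridor pays $1/2$ per stage.
- The risky corridor has two admissible outcomes: pay 1 and continue, or pay 0 and enter an absorbing pit with zero reward. In $M$, the first always occurs.

All other supports are singletons. The representation is sufficient, and every reachable tuple has logging probability at least $1/4$.

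**(i)** If the bit is 1, the initial floor is at least $4m+m/2$. At the junction, the two actions have constant profiles $m/2$ and $m$, so their mixture has value $m$ at level $1/2$. If the bit is 0, the two actions at each earlier stage have identical profiles, and this value passes back to stage 1. Hence
$$q(1/2)\ge\tfrac12\big(\tfrac{9m}{2}+m\big)=\tfrac{11m}4 .$$
Apply (6) and (A.7) with $\mathcal E=\{e\}$, $u=1/2$, $k=2$, $d=1/4$, and $\Delta=1/(3T)$.

**(ii)** Call a history *marked* if its bit is 1 and at least $3m$ of its first $4m$ actions equal 1. Let $M'$ agree with $M$, except that on marked histories each risky step leads to the pit with probability $b$. Then $M'\in\mathfrak M_b$. By Hoeffding's inequality, a logged trajectory is marked with probability at most $e^{-m/2}$.

An $e$-policy chooses the risky corridor with some probability $p$ that does not depend on the past. Its conditional return in $M'$ is:

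- exactly $(1-p)m/2+pm$ if the bit is 0;
- at most $4m+(1-p)m/2+p/b$ if the history is marked;
- at most $3m+m=4m$ if the bit is 1 and the history is unmarked.

Every $e$-policy therefore has $J_{M'}\le5m/2+1/(2b)$. A valid learner that returns $e$-policies exceeds this value in $M'$ with probability at most $\delta$. The two dataset laws are within $Ne^{-m/2}$ in TV, which gives the claim. □

## B RELATION TO CERTIFICATION AND QUANTILE CONTROL

**Certification.** The variation assumption and the floor property come from Anonymous (2026). That paper also uses finer labels, but it needs residual variation bounds for them and proves no limit for other learners.

Wang (2026) gives the closest optimality result. It identifies the exact leading constant for a fixed target as $\delta\to0$, and in that respect it is sharper than our bounds. Our results optimize over all policies, hold at each sample size, and use the variation bound without enumerating histories. Zhang & Jiang (2025) and Jajoo (2026) prove exponential evaluation lower bounds on constructed instances, whereas Theorem 4 applies to every instance.

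**Importance sampling.** Selecting a policy on one batch and testing it on another follows Thomas et al. (2015). Passing from importance weights to a model partway through an episode appears in Thomas & Brunskill (2016). Ma et al. (2021) prove that a switching estimator is minimax rate-optimal for bandit evaluation. The link between $\log N$ and KL divergence behind Theorem 7 is developed by Chatterjee & Diaconis (2018). The soft gain $\gamma$ is the usual regularized average-reward objective (Neu et al., 2017).

**Quantiles.** Carrying a quantile level as an extra state comes from quantile MDPs (Li et al., 2022). Their recursion maximizes over actions and mixes over outcomes. Ours mixes over actions and averages quantiles over outcomes. For a single decision, the level policy is essentially Taylor's (2016) quantilizer. Its action rule also resembles return conditioning, which is known to fail when high returns are due to chance (Brandfonbrener et al., 2022; Paster et al., 2022). To our knowledge, the floored recursion, its matching adversary, and the resulting characterization of the best certificate are new.
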